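# A Superlogarithmic Probe Bound for Linear Programming on Recursive Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that maximizing a linear function over the intersection of two polyhedra in $\mathbf{R}^3$, with at most $n$ faces each and given by their outer recursive decompositions, can require $\Omega(\log n\log\log n)$ expected probes. The bound holds for randomized algorithms that explore the decompositions by moving between touching faces, even when the decompositions are built greedily. It does not apply to other data structures. The bound is tight up to the exponent of $\log\log n$: for any fixed number of polyhedra, the same representation supports deterministic optimization in time $\log n\,(\log\log n)^{O(1)}$. This improves Eppstein's bounds of $O(\log^2 n)$ for two polyhedra and $O(\log^3 n)$ for three.

## 1 Introduction

The recursive decomposition of Dobkin and Kirkpatrick [7, 8, 13] answers many questions about one convex polyhedron in time $O(\log n)$. Questions about several separately decomposed polyhedra have seemed harder. Eppstein [9] optimized a linear function over the intersection of two polyhedra in time $O(\log^2 n)$, of three in time $O(\log^3 n)$, and of $k$ in expected time $O(k\log k\log n+\sqrt k\log k\log^3 n)$. He built dynamic linear programming algorithms on these bounds, and asked whether they could be improved. Clarkson's method [6] reduces the last bound to $O(k\log n+\log k\log^3 n)$, but we know of no improvement for two or three polyhedra. Eppstein's methods remain in use for enclosing disk queries [2] and clustering [10].

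One might expect the right answer to be $O(k\log n)$. Chan [3] comes close to this for deciding whether convex polygons have a common point. Barba and Langerman [1] decide whether two polyhedra meet in time $O(\log n)$, using an inner hierarchy for one and an outer hierarchy for the other. Chazelle and Liu [5] proved limits on the use of such hierarchies for reporting intersections. For optimization over a constant number of polyhedra, however, we know of no earlier lower bound above $\Omega(\log n)$.

We show that outer decompositions do not allow logarithmic optimization, and that they fall short only by powers of $\log\log n$.

### 1.1 New Results

All polyhedra below are bounded, have at most $n$ faces, and are given by outer recursive decompositions. The lower bounds count *probes*, defined in section 2. They cover algorithms that follow pointers among incident features of the decompositions, with no other preprocessing.

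- Optimizing over the intersection of two polyhedra requires $\Omega(\log n\log\log n)$ expected probes in the worst case. This holds for a fixed objective function, for greedy decompositions, and for algorithms that err with probability $1/3$.
- For every fixed $k$, we can optimize over $k$ polyhedra deterministically in time $O(\log n\,(\log\log n)^{4k-2})$, whatever decompositions we are given.
- For arbitrary $k\ge2$, the problem requires $\Omega((k+\log\log n)\log n)$ expected probes, and can be solved in expected time $O((k+(\log\log n)^c)\log n)$ for an absolute constant $c$.

Thus $O(k\log n)$ is attainable on this representation when $k\ge(\log\log n)^c$, and unattainable when $2\le k=o(\log\log n)$.

Our lower bound makes each of many scales pay separately, in the spirit of Fredman and Saks [11]. Our algorithm uses Megiddo's multidimensional search [14], with tests that stop after a limited number of levels.

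## 2 Preliminaries

All polyhedra are convex and bounded. An *outer recursive decomposition* of $P$ is a sequence of *levels* $P^0\supset P^1\supset\dots\supset P^L=P$, where $P^0$ has $O(1)$ faces. We obtain $P^{i-1}$ by dropping the constraints for a constant fraction of the faces of $P^i$, called the *new* faces of level $i$. No two new faces share an edge, and each has at most six sides. Hence $L=O(\log n)$.

The decomposition is *greedy* if the new faces are chosen by scanning the faces of $P^i$ in order of increasing number of sides, taking each one that has at most six sides and is not adjacent to one already taken.

We identify a face with its plane, so that it persists, and shrinks, on later levels. Two faces *touch* if they have a common point on some level. In the *probe model*, an algorithm initially knows the first level of each decomposition. It may probe any face it knows. The answer lists every face that touches the probed one, together with the level on which it is new. Computation is free.

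Following a pointer between features of the same or touching faces costs $O(1)$ probes, even if the pointer skips many levels. Searching the boundary of one face also costs $O(1)$ probes. The model includes the algorithms of [9] and our own. It excludes jumps to unrelated faces and additional precomputed information.

A *node* is a vertex together with a level containing it. If the vertex survives to the next level, its only *child* is its copy there. Otherwise it violates exactly one constraint of that level. Indeed, the faces visible from an outside point form a connected set in the dual graph, and here they are all new. The children are then the at most six vertices of that face.

We add a *root* node whose children are the vertices of $P^0$. An affine function $\varphi$ *violates* a node $v$ if $\varphi(v)>0$ or $v$ is the root.

**Lemma 1.** *If $\varphi$ violates a node not on the last level, but none of its children, then $\varphi\le0$ on $P$.*

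**Proof:** This is clear for the root. Any other such node $v$ is cut off by a face $F$, and the segment from $v$ to any $x\in P$ meets $F$. If $\varphi(x)>0$, then $\varphi$ is positive on this segment, and hence at a vertex of $F$. □

## 3 Polygon Histories

We will construct our examples in the plane. This section shows how to turn them into decompositions.

A *history* is a sequence of convex polygons $A_0\supseteq A_1\supseteq\dots\supseteq A_T$, each with the origin in its interior. We pass from one *stage* to the next by operating on a set of vertices, any two of which are at least three edges apart. There are two operations.

- To *split* a vertex, cut it off along a segment joining interior points of its two edges. The ends of the segment are its *successors*.
- To *delete* a vertex, cut it off along the chord joining its neighbors. It has no successor.

Any other vertex is *idle*, and is its own successor. We properly color the edges of $A_0$ with three colors. Edges keep their colors when shortened, and a new edge takes the least color not used by its two neighbors.

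A *cell* is a vertex together with a stage. Two cells are *adjacent* if they are consecutive vertices in one stage, or if one is a successor of the other. The cells *below* a cell are the cell itself and its descendants. The *label* of a cell gives its stage, its position, its two edges with their colors, and its successors.

A *search* is a sequence of visits, each to a cell of stage $0$ or to a specified neighbor of a visited cell. A visit reveals the label. Searches may be adaptive and randomized, and may stop at any time.

**Lemma 2.** *Fix $\delta>0$ and a finite family of histories with $T$ stages and a common first polygon of constant size. We can assign to each history a polyhedron $P$ with a greedy decomposition, so that:*

*(a) $P$ has $2^{\Theta(T)}$ faces;*

*(b) $(1-\delta)D\subseteq P\subseteq(1+\delta)D$, where $D$ is the double pyramid with base $A_T$ and apexes $(0,0,\pm1)$;*

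*(c) a search can answer each probe with $O(1)$ visits, without knowing which history it is given.*

**Proof:** All small parameters below are chosen once for the whole family.

*Planar cuts.* Take $\lambda<1$ close to $1$. We pass from $\lambda^tA_t$ to $\lambda^{t+1}A_{t+1}$ in four rounds. In the first three, one for each color, we push every edge not incident to a deleted vertex inward to its scaled position. Each such cut removes two vertices. In the fourth round we cut along the scaled new edges. This removes one vertex for a split. It removes three for a deletion, because the two flanking edges have already moved inward.

No cut passes through an existing vertex, and the edges made in one round are disjoint. The *sector* of a cut is the open set of directions from the origin to the interior of the edge it makes.

*Lifting.* We keep two polygons $X$ and $Y$, both initially $A_0$. An edge on the line $\ell(x,y)=1$, with $\ell$ linear, gives the *upper* constraint $\ell+z\le1$ if it belongs to $X$, and the *lower* constraint $\ell-z\le1$ if it belongs to $Y$. These constraints define two cones with apexes $(0,0,\pm1)$. Their boundaries meet in a curve, the *rim*, which has one point in each horizontal direction. The constraint for a cut is violated by exactly those rim points whose directions lie in its sector.

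For each stage we make the four rounds in $X$ and then the four rounds in $Y$. Each round is one level, so there are $8T$ levels after the first.

Relax the constraints of level $0$ by generic amounts of order $\varepsilon_0$, and those of level $i$ by $\varepsilon_i$, where $\varepsilon_0\ll\varepsilon_1\ll\dots\ll1$. The *nominal position* of a vertex is the intersection of its three unrelaxed planes. A vertex of level $i-1$ is within $O(\varepsilon_{i-1})$ of this position. So a constraint of level $i$ cuts it off exactly when the nominal position violates the unrelaxed constraint, and never passes through it. Every level is therefore simple.

Call a vertex *polar* if its three faces are all upper or all lower. Its nominal position is an apex, so it is never cut off. We claim that the other vertices form a cycle separating the upper faces from the lower ones, and correspond one-to-one to the vertices of $X$ and $Y$. The vertex corresponding to a corner of $X$ lies on the upper faces for the two edges at that corner, and similarly for $Y$. It follows that its nominal position is the rim point in the direction of the corner, and that its third edge leads to a polar vertex.

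The claim holds on level $0$, where each equatorial vertex of the double pyramid breaks into one vertex of each kind. Suppose an upper cut removes $r$ vertices of $X$, and its sector contains $m$ vertices of $Y$. It removes exactly the $r+m$ corresponding vertices of the cycle. They form a path, since the vertices on one side of a plane induce a connected subgraph. The new face has a vertex on each of the $r+m+2$ edges leaving this path. Of these, $r$ are polar, $m$ replace the vertices for $Y$, and two correspond to the new corners of $X$. This restores the claim. Lower cuts are symmetric.

Every face has a polar vertex, so no face disappears. The cuts of one round have sectors with disjoint closures, so their faces are disjoint.

During a cut, the other polygon is a scaled copy of $A_t$ or $A_{t+1}$. In the first three rounds $r=2$, and the sector is close to that of an edge of $A_t$, so $m\le2$. In the fourth round $r\le3$, and the sector contains one vertex of $A_t$ and none of $A_{t+1}$, so $m\le1$. Thus each new face has at most six sides.

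*Padding.* Around each polar vertex choose a ball meeting only its own three planes. On every level after that vertex appears, truncate each vertex then in the ball by a tiny triangle. On level $i$ the triangle cuts the three incident edges at distance $\delta_i$ from the vertex, where the $\delta_i$ are small and decrease rapidly. We count all vertices in the balls as polar.

The new faces of a level are still disjoint. Every older face now has at least four sides and is adjacent to a new triangle. The greedy rule therefore takes all the new triangles first, which excludes all older faces, and then takes the remaining new faces. So our decomposition is the greedy one, however ties are broken.

A level with $f$ faces has at least $f/3$ polar vertices and fewer than $2f$ vertices in all. The next level therefore has between $4f/3$ and $3f$ faces. This proves (a). Taking $\lambda$ close enough to $1$ and the other parameters small enough gives (b).

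*Simulation.* Each face outside the padding comes from an edge of some $A_t$. Assign it the cell at an endpoint of that edge. Assign each padding triangle the cell of the latest of the three faces through the center of its ball.

Faces only shrink, so two faces that ever touch do so when the later one is made. Every edge of $X$ and $Y$ is replaced in every stage. Hence a cut meets only faces from the same or the preceding stage, whose edges are a bounded number of positions away. A padding triangle touches only faces that meet its ball. So touching faces have cells at bounded distance.

The planes and levels of the faces assigned to a cell are determined by the labels within bounded distance of it. The faces touching a given face can be picked out of any superset of them, since the other constraints are redundant on that face. We can therefore answer a probe by visiting all cells within a fixed distance of the probed face's cell. Cells have bounded degree, so this proves (c). □

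## 4 Two Polyhedra

Our construction exploits the fact that later cuts can erase a large part of a history. Any work done in the other history to follow the erased part is then wasted. A search can detect a coming erasure by running ahead, but this takes time proportional to the length of the erased part. We place rare erasures at each of $\Theta(\log\log n)$ scales, so that following the history and running ahead are both expensive.

Let $A_0$ be a polygon with top vertex $o=(1,1)$, whose edges at $o$ have slopes $\pm1/2$. Give it six other vertices whose convex hull has the origin in its interior. Let $B_0$ be its mirror image in the line $x=y$. We build histories $A$ and $B$ by operating only on descendants of $o$. The objective function is $x+y$.

The edges at these descendants have slopes in $[-1/2,1/2]$ in $A$, and the mirrored slopes in $B$. Suppose a point $w$ is such a descendant in both polygons. Then $w$ maximizes $x+y$ over their intersection, because $(1,1)$ is a positive combination of outward normals at $w$. In each polygon, $w$ forms a triangle with its neighbors. Both triangles have $w-\epsilon(1,1)$ in their interiors for small $\epsilon>0$, and the downward edge of $B$ at $w$ enters the interior of the triangle in $A$.

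A *port* is a pair of cells, one in each history, at such a common point. Their stages may differ. Each cell must be flanked on both sides by two idle vertices, so that operations below it do not interfere with operations elsewhere, even through the colors. The two cells at $o$ form a port.

We use three compound operations.

- To *shift* a vertex $v$ with neighbors $p,q$ to a point $w$ inside triangle $pvq$, split $v$ along the line through $w$ parallel to $pq$. Then split one end of this cut along a segment starting at $w$. This takes two stages and gives $w$ two new neighbors. One of them is an end of the first cut, and is close to $v$ if $w$ is.
- To *expand* a vertex, replace it by $m$ descendants arbitrarily close to it. Splitting every third vertex in each stage does this in $O(\log m)$ stages.
- To *collapse* $m$ consecutive vertices, delete all but a chosen one. This also takes $O(\log m)$ stages.

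Let $K=32$ and $d_s=K^s/s$, and let $s_0$ be a sufficiently large constant. A *block* of height $s\ge s_0$ is a random sequence of operations below a port, its *entry*, that produces another port, its *exit*. Within a block we count stages from the entry, separately in each history. All geometric choices are made by fixed rules that depend only on what has already been built.

A block of height $s_0$ shifts both entry vertices to a common point. A block of height $s>s_0$ first tosses a fair coin to choose its *type*, $A$ or $B$. We describe type $A$; the other is its mirror image.

1. Shift both entry vertices to a common point $w_1$. In $A$, expand each neighbor of $w_1$ in turn into $K^s$ vertices, forming two *walls*. Let $p,q$ be the resulting neighbors of $w_1$. The descendants of $w_1$ in $A$ are called *inner*.
2. In $B$, an edge at $w_1$ enters triangle $pw_1q$. Split its far end so as to make a vertex inside that triangle. Expand this vertex into $K^s+4$ vertices, still inside the triangle. The middle $K^s$ are the *candidates*.
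3. Shift both copies of $w_1$ to a common point $w_2$. Choose it so close to $w_1$ that, for one of the new neighbors $u$ of $w_2$ in $A$, all candidates lie inside triangle $puq$. Add idle stages so that steps 1–3 take a fixed number $t_s=O(s)$ of stages.
4. Attach $K$ independent blocks of height $s-1$, the *subblocks*. The first enters at $w_2$, and each other one at the exit of its predecessor. Omit a subblock, and all later ones, if its entry would come after stage $1.1d_s$ in either history.
5. With probability $8/s$, *mark* the block and choose a uniformly random candidate as its *key*.

The exit of an unmarked block is the exit of its last subblock.

Call the inner cells of stage at least $1.4d_s$ *late*. In a marked block, starting at the first late stage, we collapse the inner vertices to $u$ and then shift $u$ to the key. The exit consists of the resulting cell of $A$ and the cell of the key at stage $t_s$ in $B$. Thus the subblocks of a marked block use up no stages of $B$ on the way to the exit.

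There are $O(sK^s)$ inner vertices, so the collapse takes $O(s)$ stages. For large $s_0$ we have $t_s\le d_s/s$. By induction, all operations of the subblocks end by stage $1.1d_s+1.5d_{s-1}\le1.2d_s$, and all operations of the block end by stage $1.5d_s$.

We first show that subblocks are rarely omitted. A block of height $s$ therefore typically packs about $K^s$ work into $O(K^s/s)$ stages.

**Lemma 3.** *A block of height $s$ omits a subblock with probability $O(1/s^2)$, where the constant does not depend on $s_0$.*

**Proof:** Let $X_s$ be the stage of the exit in a given history. It is stochastically dominated by a variable $Y_s$ defined as follows. Put $Y_{s_0}=2$. With probability $1-8/s$, let $Y_s$ be $t_s$ plus the sum of $K$ independent copies of $Y_{s-1}$. Otherwise let it be $1.5d_s$ or $t_s$, each with probability $4/s$.

We claim that $E[Y_s]\le d_s$ and $\mathrm{Var}[Y_s]\le20d_s^2/s$. Since $Kd_{s-1}=d_s\,s/(s-1)$, induction gives

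$$E[Y_s]\le t_s+\frac{s-8}{s-1}\,d_s+\frac6s\,d_s\le t_s+\Bigl(1-\frac1s\Bigr)d_s\le d_s.$$

The mean in the unmarked case, and both marked values, lie in $[0,1.5d_s]$. Measuring deviations from that mean gives

$$\mathrm{Var}[Y_s]\le K\,\mathrm{Var}[Y_{s-1}]+\frac8s(1.5d_s)^2\le\frac{2d_s^2}{s}+\frac{18d_s^2}{s}.$$

By Chebyshev's inequality, $X_s>1.05d_s$ with probability $O(1/s)$.

Now toss the coins of all $K$ subblocks in advance. Their lengths depend only on these coins, so they are independent, and each is at most $1.5d_{s-1}$. If at most one length exceeds $1.05d_{s-1}$, the last subblock enters by stage

$$t_s+1.05(K-2)d_{s-1}+1.5d_{s-1}\le1.1d_s.$$

An omission therefore requires two long subblocks in one of the two histories. This has probability $O(1/s^2)$. □

A search *approaches* a set of cells when it visits a cell in the set or adjacent to it. It *completes* a block of height $s_0$ when it approaches the cells below the exit. It *discovers* a marked block when it approaches the late cells or the cells below the key. It completes a block of greater height as soon as it either discovers the block or completes the last subblock.

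Operations in any of these sets change only the labels of cells in or adjacent to the set. The following facts then hold by induction on the height.

- A search cannot approach the cells below the exit without completing the block. Its visits, up to and including the completing one, do not depend on what is attached to the exit.
- Until it completes a marked block, a search makes the same visits as it would if the block were unmarked.
- A completing visit is to a cell below the entry. Hence subblocks are completed in order, each before any cell below the entry of the next is visited.

We now *charge* each block for some of the visits made up to its completion. A block of height $s_0$ is charged for each visit below its entry. A higher block is charged for the following:

- each visit to one of its *own* cells, meaning those below its entry but not below the entry of its first subblock;
- each visit to its *band*, meaning the cells below its entry with stage strictly between $1.3d_s$ and $1.4d_s$;
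- the charges its subblocks incur during these same visits.

A visit is charged to at most one subblock. Own cells are not charged to any subblock, and the bands of all lower blocks end by stage $1.2d_s$. Therefore each visit is charged at most twice in all.

**Lemma 4.** *There are a constant $\gamma>0$ and numbers $\eta_s\le1/6$ with the following property. Attach a random block of height $s$ to a port of two fixed histories, and attach anything to its exit. Then for every search,*

$$E[\text{charge}]\ge\gamma K^s\bigl(\Pr[\text{the block is completed}]-\eta_s\bigr).$$

**Proof:** Take $\gamma=\min(K^{-s_0},1/368)$ and $\eta_{s_0}=0$. Completing a block of height $s_0$ incurs a charge of at least one, which proves the base case.

For $s>s_0$, let $Z$ be the charge for the block's own cells and band. We first show that

$$E[Z]\ge\gamma K^s\Pr[\text{the block is discovered}].\tag{1}$$

Fix the type, the subblocks, and the random bits of the search. Let $z$ be the value of $Z$ when the block is unmarked. If the block is marked, any discovery happens during an initial part of this same sequence of visits.

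Suppose the sequence approaches the late cells. The visited cells then contain a path from stage $0$ to a neighbor of a late cell. Consider the last stretch of this path that stays below the entry. If it contains a cell of stage at most $1.3d_s$, it crosses the band, and so contains at least $d_s/20$ band cells. Otherwise it starts at the outer end of a wall and crosses that wall, and so contains $K^s$ own cells. In either case $z\ge d_s/20$.

A visit that approaches the cells below a candidate is a visit to an own cell, and it approaches at most three candidates. So at most $3z$ of the $K^s$ possible keys lead to discovery in this way. The conditional probability of discovery is therefore at most

$$\frac8s\Bigl(\frac{20z}{d_s}+\frac{3z}{K^s}\Bigr)\le\frac{184z}{K^s}.$$

The block is unmarked with probability at least $1/2$, so the conditional expectation of $Z$ is at least $z/2$. Averaging proves (1).

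Next consider subblock $j$. Fix the type, mark and key of the block, and the earlier subblocks, in any way that leaves subblock $j$ present. Run the given search on the unmarked block, but stop it when it would discover the marked one. This moment can be recognized from the labels, since the walls and candidates are fixed. We obtain a search to which the induction hypothesis applies, and it incurs the same charge for subblock $j$. Averaging over the fixed choices, the expected charge of subblock $j$ is at least

$$\gamma K^{s-1}\bigl(\Pr[\text{subblock } j \text{ is present and completed}]-\eta_{s-1}\bigr).$$

If the block is completed without being discovered, and nothing is omitted, then all $K$ subblocks are completed. Sum the last bound over $j$ and add (1). This proves the lemma with $\eta_s=\eta_{s-1}+\Pr[\text{a subblock is omitted}]$. By lemma 3, $\eta_s=O(1/s_0)$, which is at most $1/6$ for large $s_0$. □

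**Theorem 1.** *For every sufficiently large $n$ there is a family of pairs of polyhedra, with at most $n$ faces each and with greedy decompositions, for which the following holds. Any randomized algorithm in the probe model that finds the maximum of $x+y$ over the intersection, with probability at least $2/3$ on each pair, makes $\Omega(\log n\log\log n)$ expected probes on some pair.*

**Proof:** Attach a block of height $h$ to the port at $o$. At its exit, shift both vertices to one of two common points with different values of $x+y$, chosen by a fair coin. The chosen point is optimal in the final polygons. Pad both histories to $T=\lceil1.5d_h\rceil+2$ stages.

There are finitely many outcomes, so we may apply lemma 2 to each of the two families of histories. The maximum of $x+y$ over the intersection of the double pyramids equals its maximum over the intersection of their bases. For small $\delta$, the answer for the two polyhedra therefore determines the last coin, given the other choices.

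Simulate the algorithm by a search. If the search does not complete the block, its visits are independent of the last coin, and it is correct with probability at most $1/2$. So it completes the block with probability at least $1/3$. By lemma 4 its expected charge is at least $\gamma K^h/6$. It therefore makes at least $\gamma K^h/12$ expected visits, and the algorithm makes $\Omega(K^h)=\Omega(hT)$ expected probes.

Choose $h$ as large as lemma 2(a) allows for polyhedra with at most $n$ faces. Then $T=\Theta(\log n)$ and $h=\Theta(\log\log n)$. □

## 5 A Nearly Matching Algorithm

We now show that theorem 1 cannot be improved by more than a power of $\log\log n$. The algorithm runs ahead at every scale, but spends only about $2^s$ steps on each attempt to gain $2^s$ levels. We work on a real RAM, with pointers from nodes to their children.

Let $P_1,\dots,P_k$ be the polyhedra, with $k$ fixed, and let $c\cdot x$ be the objective function. By repeating last levels, we may assume that all decompositions have the same length $L$.

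Let $\Theta$ be the space of tuples $(\varphi_1,\dots,\varphi_k)$ of affine functions satisfying

$$\varphi_1(x)+\dots+\varphi_k(x)=c\cdot x-\tau$$

for some constant $\tau$, the *value* of the tuple. This is an affine space of dimension $4k-3$. A tuple is a *certificate* if $\varphi_a\le0$ on $P_a$ for every $a$. By linear programming duality, the optimum is the infimum of the values of certificates. It is $-\infty$ exactly when the intersection is empty.

We maintain an upper bound $\bar\tau$ on the optimum, initially $+\infty$. A tuple is *live* if its value is less than $\bar\tau$. The bound only decreases.

A *state* $S=(v_1,\dots,v_k)$ has one node from each decomposition. Its *rank* is the sum of their levels, with roots on level $-1$. It is *terminal* if some node is on the last level. Its *region* $R(S)$ is the convex set of tuples in which every $\varphi_a$ violates $v_a$.

**Lemma 5.** *Given a state $S$, an affine subspace $U\subseteq\Theta$ of dimension $D$, and an integer $s\ge0$, we can lower $\bar\tau$ and compute a list of states so that:*

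- *every live tuple of $R(S)\cap U$ lies in the region of a listed state;*
- *every listed state is terminal or has rank at least $\mathrm{rank}(S)+2^s$.*

*For fixed $k$, the list has $(s+2)^{O(1)}$ states, and the time is $O(2^s((s+2)\log(s+2))^D)$.*

**Proof:** Call the procedure $\mathrm{Cover}(S,U,s)$. If $S$ is terminal, it returns $S$.

If $s=0$, it returns every state obtained from $S$ by replacing one node with a child. By lemma 1, the tuples of $R(S)\cap U$ missed by these regions are certificates. They form a set described by $O(1)$ linear inequalities. We lower $\bar\tau$, if necessary, to the infimum of their values, after which none of them is live.

For $s>0$, first compute $\Lambda=\mathrm{Cover}(S,U,s-1)$. Let $C$ be the convex set of live tuples in $R(S)\cap U$. We will shrink $C$, while keeping it convex, by moving parts of it into the regions of output states.

To *test* a hyperplane $H$ of $U$, call $\mathrm{Cover}(S,H,s+\lceil\log_2k\rceil)$. Each state returned has a node $w$, in some decomposition $a$, that is on the last level or at least $2^s$ levels deeper than $v_a$. Output the state obtained from $S$ by replacing $v_a$ with $w$. Its region contains every tuple of $C$ with $\varphi_a(w)>0$, so we may add the constraint $\varphi_a(w)\le0$ to $C$. When this has been done for all returned states, $C$ is disjoint from $H$.

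The regions of the states in $\Lambda$ are bounded by at most $k|\Lambda|$ hyperplanes of $U$. We use tests to make $C$ avoid them all. For any $m$ hyperplanes in bounded dimension, one can find in polynomial time $O(1)$ hyperplanes such that each open cell of their arrangement meets at most $m/2$ of the given ones; it suffices to extend the facets of a $(1/2)$-cutting [4]. After we test these $O(1)$ hyperplanes, $C$ is empty or lies in one open cell. We discard the given hyperplanes that miss this cell, and repeat. In all we make $O(\log(|\Lambda|+1))$ tests. When $D=0$ no tests are needed.

If $C$ is now empty, we are done. Otherwise some point of $C$ lies in $R(S')$ for a state $S'\in\Lambda$. Since $C$ is convex and avoids the bounding hyperplanes, all of $C$ lies in $R(S')$. We append $\mathrm{Cover}(S',U,s-1)$ to the output. These states cover what remains live in $C$. Each is terminal or has gained at least $2^{s-1}+2^{s-1}$ in rank.

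The list size satisfies $N_0(s)=O(1)$ and

$$N_D(s)\le N_D(s-1)+O\bigl(\log(N_D(s-1)+1)\bigr)\,N_{D-1}(s+O(1)).$$

By induction on $D$, it is polynomial in $s$. Apart from recursive calls, we only compute cuttings and solve linear programs of bounded dimension on lists of this size. So the time satisfies $T_0(s)=O(2^s)$ and

$$T_D(s)\le2T_D(s-1)+O(\log(s+2))\,T_{D-1}(s+O(1))+(s+2)^{O(1)}.$$

Each dimension contributes a factor of $O((s+2)\log(s+2))$, as claimed. □

**Theorem 2.** *For any fixed $k$, given outer recursive decompositions of $k$ bounded polyhedra with at most $n$ faces each, we can maximize a linear function over their intersection, or report that it is empty, in deterministic time $O(\log n\,(\log\log n)^{4k-2})$.*

**Proof:** Apply lemma 5 to the state consisting of the roots, with $U=\Theta$ and $s=\lceil\log_2(k(L+2))\rceil$. Rank can grow by at most $k(L+1)$, so all returned states are terminal. If $\bar\tau=-\infty$, the intersection is empty.

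Otherwise let $W_a$ be the set of last-level vertices of $P_a$ that occur in the returned states. Every tuple of value less than $\bar\tau$ has some $\varphi_a$ positive on a vertex of $W_a$. By duality, the maximum over the intersection of the convex hulls of the $W_a$ is at least $\bar\tau$. These hulls lie inside the original polyhedra, and $\bar\tau$ bounds the original optimum from above. So solving this problem, of size $(\log\log n)^{O(1)}$, gives an optimal point.

The total time is $O(L(\log L\log\log L)^{4k-3})$, which is within the stated bound. □

The algorithm only moves from nodes to their children, and each such move costs $O(1)$ probes. For every fixed $k\ge2$, the probe complexity of the problem is therefore $\log n\,(\log\log n)^{\Theta(1)}$.

## 6 Several Polyhedra

When $k$ grows, the cost of looking at each polyhedron eventually dominates.

**Theorem 3.** *There is a constant $c$ such that we can optimize over $k$ bounded polyhedra with at most $n$ faces each, given by outer recursive decompositions, in expected time $O((k+(\log\log n)^c)\log n)$. For $k\ge2$, any algorithm in the probe model with error probability at most $1/3$ needs $\Omega((k+\log\log n)\log n)$ expected probes on some input.*

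**Proof:** Treat each polyhedron as one constraint, and break ties between optimal points lexicographically. This gives an LP-type problem of combinatorial dimension at most four. Clarkson's algorithm solves such a problem with an expected $O(k)$ violation tests and $O(\log k)$ subproblems on $O(1)$ constraints [6, 12].

A violation test asks whether a point lies in a polyhedron, and takes time $O(\log n)$ [9]. We solve each subproblem by theorem 2. To break ties, we repeat it for each coordinate, imposing the earlier optimal values through one extra polytope of constant size. The total expected time is

$$O(k\log n)+\log k\,\log n\,(\log\log n)^{O(1)}.$$

Considering $k\le\log n$ and $k>\log n$ separately gives the stated form.

The lower bound $\Omega(\log n\log\log n)$ follows from theorem 1 by adding large redundant polyhedra. For $\Omega(k\log n)$, maximize $y$ over $k$ polyhedra obtained by lemma 2 from histories starting at $A_0$, with $T=\Theta(\log n)$ stages. Compare the input in which all histories are idle with the $k$ inputs in which one history splits $o$ in the last stage. The answers differ. On the idle input, the search must therefore reach stage $T-1$ of each history with probability at least $1/3$. This takes at least $kT/3$ expected visits. □

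## 7 Conclusions

We have determined the probe complexity of linear programming on outer recursive decompositions, up to powers of $\log\log n$. The higher powers of $\log n$ in Eppstein's bounds are unnecessary. However, for two or any larger fixed number of polyhedra, no algorithm in this model achieves $O(\log n)$.

Several questions remain. The exponent of $\log\log n$ lies between one and six for two polyhedra, and between one and ten for three. We do not know whether it really grows with the number of polyhedra. Our hard instances always intersect, so they leave open whether two outer decompositions suffice to detect an intersection in logarithmic time. Finally, our lower bound concerns this representation only. It does not rule out faster queries after other preprocessing, and so gives no lower bound for dynamic linear programming itself.
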